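# The Necessity of Adaptivity in Sparsifying Matroid Intersection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far matroid intersection can be sparsified with little or no adaptivity, for general matroids whose intersection has rank at most $k$. A robust one-shot sparsifier with $O(k/\epsilon)$ elements is known to preserve a $(2/3-\epsilon)$-fraction of the optimum. We prove that for every fixed $\epsilon>0$, preserving a $(2/3+\epsilon)$-fraction can require $2^{k^{\Omega(1)}}$ elements. The previous lower bound was $k^{1+\Omega(1/\log\log k)}$.

The same construction gives two bounds for streams in adversarial order. In one pass, any fixed improvement on the greedy ratio $1/2$ requires $2^{k^{c}}$ bits, where $c>0$ depends on the improvement. For fixed $\epsilon$, a $(1-\epsilon)$-approximation on $n$ elements requires $\Omega(1/\epsilon)$ passes, even with polylogarithmic rank and $n/\operatorname{polylog}(n)$ bits of memory. All three bounds hold when the matroids are known in advance and computation is free.

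**Keywords and phrases** Matroid intersection, sparsification, streaming, communication complexity

## 1 Introduction

Adaptive sparsification solves a large instance of matroid intersection through a sequence of small samples, each depending on the previous ones. This article shows that the sequence cannot be collapsed.

Let $\mathcal M_1$ and $\mathcal M_2$ be matroids over a ground set $\mathcal N$. For $E\subseteq\mathcal N$, let $\mathrm{OPT}(E)$ be the size of the largest subset of $E$ that is independent in both. The *rank* of the intersection is $\mathrm{OPT}(\mathcal N)$, and $k$ denotes an upper bound on it. We often use weak duality: if $E\subseteq S\cup T$, then $\mathrm{OPT}(E)\le\operatorname{rank}_1(S)+\operatorname{rank}_2(T)$.

**Adaptive sparsification.** Building on Assadi [3], Quanrud [20] reduced $(1-\epsilon)$-approximate matroid intersection over $n$ elements to $O(\log(n)/\epsilon)$ adaptively sampled instances of size $O(k\log(n)/\epsilon)$. This reduction underlies the nearly linear time approximation scheme of [7]. Quanrud turned to adaptivity because an accurate and efficient one-shot sparsifier appeared hard to obtain.

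**One-shot sparsifiers.** Call $E'\subseteq E$ a *robust $\alpha$-sparsifier* of $E$ if
$$\mathrm{OPT}(E'\cup Y)\ge\alpha\,\mathrm{OPT}(E\cup Y)\quad\text{for all }Y\subseteq\mathcal N\setminus E.$$
Without the quantifier over $Y$, an optimum solution would be a trivial sparsifier. Huang and Sellier [14] construct robust $(2/3-\epsilon)$-sparsifiers with $O(k/\epsilon)$ elements. Beyond $2/3$, the known lower bound is $k^{1+\Omega(1/\log\log k)}$, inherited from bipartite matching [12].

There are reasons to hope for polynomial size. If both matroids have rank at most $k$ and are represented over one field, then the tensor argument of Lovász [18] gives an exact robust sparsifier with $k^2$ elements. Polynomial or quasi-polynomial kernels exist for several other classes [13]. For general matroids, Huang and Ward [15] obtain an exact sparsifier with at most $4^k$ elements and maintain it in one pass over a stream.

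**Streaming.** The greedy algorithm gives a $1/2$-approximation in one pass and stores $k$ elements. Assadi, Jiang and Xiang [4, 5] recently proved that this ratio is optimal for bipartite matching with nearly linear memory in the number of vertices. In the same memory regime, a $(1-\epsilon)$-approximation requires $\Omega(\log(1/\epsilon))$ passes [17]. Bipartite matching cannot force an algorithm to store more than $O(k^2)$ elements. These results therefore leave open whether one pass and $\operatorname{poly}(k,\log n)$ memory give a $(1-\epsilon)$-approximation for all matroids.

### 1.1 Results

In all of our results the two matroids are fixed and public, and the input is a subset $E\subseteq\mathcal N$. An *$\alpha$-approximation* only needs to output a number in $[\alpha\,\mathrm{OPT}(E),\mathrm{OPT}(E)]$ with probability $2/3$. Computation is unrestricted, and streams are in adversarial order.

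**One-shot sparsifiers.** At the ratio $2/3$, the required size jumps from linear in $k$ to exponential in a power of $k$.

▶ **Theorem 1.** *There is an absolute constant $c>0$ such that the following holds for every fixed $\epsilon\in(0,1/3)$ and all sufficiently large $k$. There are two matroids whose intersection has rank at most $k$, and a set $E$, such that every robust $(2/3+\epsilon)$-sparsifier of $E$ has at least $2^{k^c}$ elements and retains an $\Omega_\epsilon(1)$-fraction of $E$. If the input is divided between two players, every one-way protocol that gives a $(2/3+\epsilon)$-approximation for these matroids sends at least $2^{k^c}$ bits.*

**One pass.** For streams, the same jump occurs at $1/2$. The proof combines our construction with the blueprints of [5].

▶ **Theorem 2.** *For every fixed $\epsilon\in(0,1/2)$ there is $c>0$ such that the following holds for all sufficiently large $k$. There are two matroids whose intersection has rank at most $k$, for which every one-pass $(1/2+\epsilon)$-approximation uses at least $2^{k^c}$ bits of memory.*

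**Many passes.** The factor $1/\epsilon$ in the number of rounds of [20] is also necessary.

▶ **Theorem 3.** *There is an absolute constant $c$ such that the following holds for every fixed $\ell\ge1$ and all sufficiently large $n$. There are two matroids of rank at most $\log^c n$, for which every $\ell$-pass $(1-\frac1{64\ell})$-approximation on inputs of at most $n$ elements uses at least $n/\log^c n$ bits of memory.*

The ratios in Theorems 1 and 2 are best possible, by [14] and by the greedy algorithm. The trade-off between passes and accuracy in Theorem 3 is optimal up to a constant factor (see the end of Section 3.2). We have not optimized the exponents $c$. The theorems concern size, memory and adaptivity, and do not give lower bounds on running time.

### 1.2 High-level overview of the construction and techniques

Lower bounds for matching, such as [12, 4], are guided by a hypercube. Both sides of the graph are $\Sigma^N$ for an alphabet $\Sigma$, and each edge changes only a few coordinates. An algorithm with little memory cannot retain the edges for every coordinate, and later input makes one forgotten coordinate essential. The difficulty is that $N$ coordinates cost $|\Sigma|^N$ vertices.

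Our main lemma says that matroids of rank $\operatorname{polylog}(N)$ can imitate this graph on every bounded set of coordinates at once. For $J\subseteq[N]$, let $\operatorname{dens}(\cdot)$ denote the size of a subset of $\Sigma^J$, or of a matching in $\Sigma^J\times\Sigma^J$, divided by $|\Sigma|^{|J|}$.

▶ **Lemma 4.** *For every $h\ge1$ there is a constant $c_h$ with the following property. Fix a finite alphabet $\Sigma$, an integer $d\ge h$ and $\eta\in(0,1)$, and let $N$ be sufficiently large. There are a positive integer $K\le\log^{c_h}N$, two matroids of rank at most $K$ over a set $E$, and labels $x(e),y(e)\in\Sigma^N$ for $e\in E$, such that:*

**(a)** *$E$ is partitioned into sets $D_I$ of size $O(K)$, one for each $h$-element set $I\subseteq[N]$. For $e\in D_I$, the labels $x(e)$ and $y(e)$ agree outside $I$.*

**(b)** *For $|J|\le d$ and $W\subseteq\Sigma^J$, both $\operatorname{rank}_1\{e:x_J(e)\in W\}$ and $\operatorname{rank}_2\{e:y_J(e)\in W\}$ are at most $(\operatorname{dens}(W)+\eta)K$.*

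**(c)** *Let $|J|\le d$ and let $G\subseteq\Sigma^J\times\Sigma^J$ be a matching. Suppose each $(u,v)\in G$ is assigned an $h$-element set $I(u,v)\subseteq J$ outside of which $u$ and $v$ agree. Let $S$ consist of the elements for which $x_J(e)$ is an unmatched left vertex, and $T$ of those for which $y_J(e)$ is an unmatched right vertex. Then there is a set $X$ of size at least $(\operatorname{dens}(G)-\eta)K$ that is independent in $\mathcal M_1/S$ and in $\mathcal M_2/T$. Each $e\in X$ has $(x_J(e),y_J(e))=(u,v)$ and $e\in D_{I(u,v)}$ for some $(u,v)\in G$.*

**Compression.** We start with free matroids and repeatedly lower their ranks. Each step replaces a rank function by
$$\min_B\ F(B)+r(X\mid B).$$
Here $B$ ranges over monotone conditions on the labels, $F$ is a signed measure, and $r(X\mid B)$ is the old rank after contracting $B$. If all $B$ were allowed, a complicated condition could single out any given elements at almost no cost. If we allow only conditions on few coordinates, the family is not closed under unions and intersections, and submodularity may fail.

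The way out is to prove that the *minimizers* depend on fewer coordinates than are allowed. Two minimizers can then be uncrossed. Balcan and Harvey [6] use this principle to build matroids from unions of nearly disjoint sets. We need it for general monotone conditions, and prove two such bounds.

The first uses sunflowers, as in Razborov's method of approximations [21]. It reduces the rank exponentially but distorts densities. The second uses a difference of two product measures and preserves densities up to $\eta$. It resembles Friedgut's junta theorem [11], except that we need the minimizers to be exact juntas. The proof finds a monotone transport inside the region where a coordinate is pivotal. An entropy inequality then shows that this region cannot be small.

**Conclusion.** For general matroids, adaptivity is what makes accurate sparsification possible with polynomial size. It remains open to determine the best exponents in Theorems 1 and 2.

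**Organization.**

- **Section 2:** The proof of Theorem 1, assuming Lemma 4.
- **Section 3:** The proofs of Theorems 2 and 3, again assuming Lemma 4.
- **Section 4:** The proof of Lemma 4, assuming the junta bound.
- **Section 5:** The entropy inequality and the junta bound.

## 2 One-shot sparsifiers

Take the matroids of Lemma 4 and add two elements for every $e\in E$. The element $e^1$ is a parallel copy of $e$ in $\mathcal M_1$ and a coloop in $\mathcal M_2$. The element $e^2$ is a parallel copy of $e$ in $\mathcal M_2$ and a coloop in $\mathcal M_1$. By weak duality, the enlarged intersection has rank at most $2K$.

▶ **Lemma 5.** *Let $S,T,X$ be as in Lemma 4(c). Let $Y=\{e^1:e\in S\}\cup\{e^2:e\in T\}$ and $b=\operatorname{rank}_1(S)+\operatorname{rank}_2(T)$. Then $b\le2(1-\operatorname{dens}(G)+\eta)K$, and*
$$\mathrm{OPT}(S\cup T\cup Y)\le b,\qquad \mathrm{OPT}(X\cup Y)\ge b+|X|.$$

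**Proof.** The bound on $b$ is Lemma 4(b), and the first displayed inequality is weak duality. For the second, take $X$, the copies $e^1$ of an $\mathcal M_1$-basis of $S$, and the copies $e^2$ of an $\mathcal M_2$-basis of $T$. ◀

**Proof of Theorem 1.** Apply Lemma 4 with $h=d=1$, $\Sigma=\{0,1\}$ and $\eta=\epsilon/3$. Choose $N$ as large as possible subject to $2\log^{c_1}N\le k$.

For $i\in[N]$, let $J=\{i\}$ and let $G$ be the single edge $(0,1)$, which has density $1/2$. Write $S_i,T_i,X_i,Y_i,b_i$ for the resulting objects, and $D_i$ for $D_{\{i\}}$. Thus $S_i=\{e:x_i(e)=1\}$ and $T_i=\{e:y_i(e)=0\}$. Lemma 4(a) gives $E\setminus D_i\subseteq S_i\cup T_i$.

For any $E'\subseteq E$, Lemma 5 gives $\mathrm{OPT}(E'\cup Y_i)\le b_i+|E'\cap D_i|$. If $E'$ is a robust $(2/3+\epsilon)$-sparsifier, then
$$|E'\cap D_i|\ge\left(\tfrac23+\epsilon\right)|X_i|-\left(\tfrac13-\epsilon\right)b_i\ge\epsilon K,$$
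since $|X_i|\ge(1/2-\eta)K$ and $b_i\le(1+2\eta)K$. This holds for every $i$. Hence $E'$ has at least $N$ elements and contains a constant fraction of $E$.

For the communication bound, give Alice $\bigcup_{i:z_i=1}D_i$ for a string $z\in\{0,1\}^N$, and give Bob $Y_i$. The optimum is at most $b_i$ if $z_i=0$, and at least $b_i+|X_i|$ if $z_i=1$. A $(2/3+\epsilon)$-approximation therefore reveals $z_i$. This is the index problem, which needs $\Omega(N)$ bits [16]. Both claims follow for any $c<1/c_1$. ◀

## 3 Streaming algorithms

### 3.1 One pass: proof of Theorem 2

We use the following result of Assadi, Jiang and Xiang, and follow the outline of their reduction [4].

▶ **Fact 6** ([5, Definition 3.1 and Theorem 3]). *For every $\eta>0$ there are integers $P,C$, a matching $G\subseteq[C]^P\times[C]^P$ of density at least $2/3-\eta$, and a type in $[P]$ for each edge, with the following property. If $(u,v)\in G$ has type $a$, then for every $w\in[C]^{P-a+1}$, the left vertex $u_{<a}\circ w$ or the right vertex $v_{<a}\circ w$ is unmatched.*

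Take $\eta$ sufficiently small in terms of $\epsilon$. Apply Lemma 4 with $\Sigma=[C]$, $h=d=P$ and $N$ a multiple of $P$, and enlarge the matroids as in Section 2. The stream has $P+1$ segments. To avoid repeated elements, each of the first $P$ segments uses its own copy of $E$, parallel to $E$ in both matroids.

**The input.** Split $[N]$ into $P$ equal intervals, and choose $i_a$ uniformly from the $a$th interval. Let $J=\{i_1,\dots,i_P\}$. View $G$ as a matching in $\Sigma^J\times\Sigma^J$, with $I(u,v)=J$ for every edge. This determines $S,T,X,Y,b$.

Choose independent uniform strings $z^1,\dots,z^P\in\{0,1\}^N$. Segment $a\le P$ consists of the elements $e$ such that:

1. $e\in D_I$ for some $I=\{i_1,\dots,i_{a-1},j_a,\dots,j_P\}$, where each $j_l$ lies in the $l$th interval and satisfies $z^a_{j_l}=1$.
2. The labels of $e$ on $(i_1,\dots,i_{a-1})$ are $(u_{<a},v_{<a})$ for some edge $(u,v)$ of type $a$.

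The last segment is $Y$. Let $Z$ be the list of bits $z^a_{i_l}$ with $a\le l$.

If $Z$ is all ones, the stream contains a copy of each element of $X$, and the optimum is at least $b+|X|$.

If $Z$ is all zeros, every set $I$ used in segment $a$ avoids $i_a,\dots,i_P$. Each element of that segment then has labels on $J$ of the form $(u_{<a}\circ w,\,v_{<a}\circ w)$. By Fact 6 it belongs to $S\cup T$, so the optimum is at most $b$.

We have $b\le(2/3+4\eta)K$ and $|X|\ge(2/3-2\eta)K$. Given $J$, a $(1/2+\epsilon)$-approximation therefore distinguishes the two cases.

**The information bound.** Suppose the algorithm uses $M$ bits, and condition on its random string. Let $\Pi_a$ be its memory after segment $a$. This is a function of $\Pi_{a-1}$, $i_1,\dots,i_{a-1}$ and $z^a$.

Given $J$ and $\Pi_{<a}$, the string $z^a$ is uniform and independent of the other strings. So the only part of $Z$ that contributes to $\mathrm I(Z;\Pi_a\mid\Pi_{<a},J)$ is $(z^a_{i_l})_{l\ge a}$. The indices $i_a,\dots,i_P$ are independent of everything that determines $\Pi_{\le a}$. They select each position in the last $P-a+1$ intervals with probability $P/N$. Shearer's inequality gives
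$$\mathrm I(Z;\Pi_a\mid\Pi_{<a},J)\le PM/N.$$
Since $Z$ is independent of $J$, the chain rule gives $\mathrm I(Z;J,\Pi_P)\le P^2M/N$.

Each value of $Z$ has probability at least $2^{-P^2}$. By Pinsker's inequality, the laws of $(J,\Pi_P)$ in the two cases have total variation distance $O_P(\sqrt{M/N})$. The output is a function of $(J,\Pi_P)$, so $M=\Omega(N)$. Choosing $N$ as large as possible subject to $2\log^{c_P}N\le k$ proves Theorem 2. ◀

### 3.2 Many passes: proof of Theorem 3

▶ **Fact 7** ([19, 22]). *Alice holds $f_A:[n']\to[n']$ and Bob holds $f_B:[n']\to[n']$. Starting from $1$, apply $f_A$ and $f_B$ alternately for $L$ steps in total. For fixed $L$, computing the parity of the result with probability $2/3$ and fewer than $L$ messages requires $\Omega(n')$ bits.*

Let $L=2\ell+1$, let $|\Sigma|=4(L+1)$ with $0\in\Sigma$, and put $\alpha=1/|\Sigma|$. Apply Lemma 4 with $h=2$, $d=L+4$ and $\eta=\alpha/16$. The $N$ coordinates are the pairs $(l,a)\in\{0,\dots,L\}\times[n']$, a coordinate $\mathrm{end}$, and two dummy coordinates forming a set $I_0$.

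For $l<L$, let $f(l,a)$ be $(l+1,f_A(a))$ if $l$ is even, and $(l+1,f_B(a))$ if $l$ is odd. Let $f(L,a)=\mathrm{end}$ for odd $a$, and leave $f$ undefined elsewhere. Starting from $i_0=(0,1)$, the function $f$ traces a path $i_0,\dots,i_L$.

The input contains $D_{I_0}$. Whenever $f(i)$ is defined, it also contains the elements $e\in D_{\{i,f(i)\}}$ with $y_{f(i)}(e)=0$. Finally, we discard every element with $x_{\mathrm{end}}(e)=0$ or $y_{i_0}(e)=0$. There are $O(NK)$ input elements, and each is determined by one player's function or is public.

**Even parity.** The set $U=\{i_0,\dots,i_L\}$ is closed under $f$. Suppose an input element $e\in D_I$ has no zero in $y_U(e)$. Then $I$ is disjoint from $U$, so $x(e)$ has no zero on $U\cup\{\mathrm{end}\}$. Every other input element has a zero in $y_U(e)$, but not at $i_0$. Lemma 4(b) and weak duality give
$$\frac{\mathrm{OPT}}K\le(1-\alpha)^{L+2}+(1-\alpha)-(1-\alpha)^{L+1}+2\eta\le1-\tfrac74\alpha+2\eta,$$
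where we used $(1-\alpha)^{L+1}\ge3/4$.

**Odd parity.** Extend the path by $i_{L+1}=\mathrm{end}$, and let $J$ consist of the path and $I_0$. Define a matching on $\Sigma^J$ as follows.

- If $u$ has exactly one zero on the path, at $i_j$ with $j\le L$, match it to the string obtained by swapping its entries at $i_j$ and $i_{j+1}$. Assign this edge the set $\{i_j,i_{j+1}\}$.
- Match every other $u$ that is nonzero at both ends of the path to itself. Assign this edge the set $I_0$.

Every element supplied by Lemma 4(c) belongs to the input. Thus
$$\frac{\mathrm{OPT}}K\ge(1-\alpha)^2+\alpha(1-\alpha)^{L+1}-\eta\ge1-\tfrac54\alpha-\eta.$$

A $(1-\alpha/4)$-approximation distinguishes the two cases, and $\alpha/4=\frac1{32(\ell+1)}\ge\frac1{64\ell}$. An $\ell$-pass algorithm gives a protocol with $2\ell<L$ messages, including the answer. By Fact 7 its memory is $\Omega(N)$. Taking $N=\Theta(n/\log^{c_2+1}n)$ proves Theorem 3. ◀

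**A matching upper bound.** For fixed $\epsilon,\delta>0$, there is a $(1-\epsilon)$-approximation with $O(1/(\delta\epsilon))$ passes that stores $O(n^\delta k\log n)$ elements. It is the algorithm of [20] with larger samples, in the manner of [8, 2].

In each pass, sample $O(n^\delta k\log n)$ elements by weight and solve the sample exactly. Multiply by $n^\delta$ the weight of each element outside the spans of the optimal dual pair. Weights are computed from stored bases of the earlier pairs. By [20, Lemma 9], with high probability the total weight at most doubles. While the sample's optimum is below $(1-\epsilon)\mathrm{OPT}$, an $\epsilon$-fraction of a fixed optimum solution is reweighted. After $\ell$ such passes we have $n^{\delta\epsilon\ell}\le2^\ell n$, so $\ell\le2/(\delta\epsilon)$ for large $n$.

## 4 Hypercubes of low rank: proof of Lemma 4

### 4.1 Local matroids and compression

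Let $\Omega=\Sigma\cup\{*\}$, where $a<*$ for each $a\in\Sigma$ and distinct symbols of $\Sigma$ are incomparable. Order $\Omega^N$ coordinatewise. We call the case $\Sigma=\{0\}$ *binary*.

For $Z\subseteq\Omega^N$, let $V(Z)$ be the set of coordinates on which membership in $Z$ depends. The *width* of $Z$ is $|V(Z)|$. Let $\mu_p$ be the product measure in which each coordinate is $*$ with probability $p$ and is otherwise uniform in $\Sigma$. We use the same symbol for its marginals. The measure $\mu_p(A)$ of an up-set $A$ is nondecreasing in $p$.

▶ **Definition 8.** A *local matroid* of *order* $t$ consists of a set $E$, labels $x:E\to\Omega^N$, and integers $r(X\mid A)$ for all $X\subseteq E$ and all up-sets $A$ of width at most $t$. Whenever $|V(A)\cup V(B)|\le t$, we require:

- **(L1)** $r(\emptyset\mid A)=0$. The difference $r(X+e\mid A)-r(X\mid A)$ is $0$ or $1$, and it is $0$ if $x(e)\in A$.
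- **(L2)** $r(X\mid A)+r(Y\mid B)\ge r(X\cup Y\mid A\cup B)+r(X\cap Y\mid A\cap B)$.

A nonnegative measure $\nu$ on $\Omega^N$ is a *capacity* if, for the same pairs $A,B$:

- **(L3)** $A\subseteq B$ implies $r(X\mid A)-r(X\mid B)\le\nu(B\setminus A)$.

One may think of $r(X\mid A)$ as the rank of $X$ after contracting a flat named by $A$. The definition is preserved by deleting elements, lowering labels, or lowering the order. Taking $Y=\emptyset$ in (L2) shows that $r(X\mid A)\ge r(X\mid B)$ for such pairs with $A\subseteq B$.

The function $\operatorname{rank}(X)=r(X\mid\emptyset)$ is a matroid rank function. For $S=\{e:x(e)\in A\}$ we have $r(S\mid A)=0$, and therefore
$$\operatorname{rank}(S)\le\nu(A),\qquad\operatorname{rank}(X\cup S)-\operatorname{rank}(S)\ge r(X\mid A).\tag{1}$$
The first inequality is (L3). The second is (L2) applied to $(X\cup S,\emptyset)$ and $(S,A)$.

▶ **Lemma 9.** *Let $r$ have order $t_0$, and let $F$ be a signed measure that is integral on sets of width at most $t_0$. For up-sets $A$ of width at most $t$, define*
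$$r'(X\mid A)=\min_B\ F(B\setminus A)+r(X\mid B),\tag{2}$$
*over all up-sets $B\supseteq A$ with $|V(A)\cup V(B)|\le t_0$. Suppose that $F(B\setminus A)\ge0$ for all such pairs. Suppose also that (2) always has a minimizer with $|V(B)\setminus V(A)|\le g$, where $t+2g\le t_0$.*

*Then $r'$ is a local matroid of order $t$ with the same labels. Any nonnegative measure that is at least $F$ on sets of width at most $t$ is a capacity for $r'$.*

**Proof.** Nonnegativity and the choice $B=A$ give $r'(\emptyset\mid A)=0$. The rest of (L1) holds for each term of (2), and hence for the minimum.

For (L2), take minimizers $B_1,B_2$ for $(X_1,A_1)$ and $(X_2,A_2)$, each with at most $g$ additional coordinates. The four up-sets together depend on at most $t+2g\le t_0$ coordinates. So $B_1\cup B_2$ is a candidate for $A_1\cup A_2$, and $B_1\cap B_2$ is a candidate for $A_1\cap A_2$. Now apply (L2) for $r$ and the modularity of $F(B)-F(A)$.

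For (L3), let $A\subseteq A'$. A minimizer for $(X,A')$ with at most $g$ additional coordinates is a candidate for $(X,A)$. This gives $r'(X\mid A)\le r'(X\mid A')+F(A'\setminus A)$. ◀

The next lemma is the junta bound. We prove it in Section 5.

▶ **Lemma 10.** *Fix $\Sigma$, $0<p<s<q<1$ and $\delta\in(0,1)$. Let $\rho=(1-q)/(1-s)$ and $F=K(\mu_q-\delta\mu_s)$, where $K>0$.*

**(a)** *If $A\subseteq B$ are up-sets and $A$ has width at most $t$, then $F(B\setminus A)\ge(1-\delta\rho^{-t})K\mu_q(B\setminus A)$.*

**(b)** *If $r$ has capacity $RK\mu_p$ with $R\ge1$, then every minimizer in (2) satisfies $|V(B)\setminus V(A)|=O(R^\chi)$. The exponent $\chi$ depends only on $\Sigma,p,s,q$. The implied constant depends only on these and $\delta$.*

**(c)** *In the binary case with $p=2/3$, one can choose rational $s$ and $q$ that make $\chi$ arbitrarily small.*

### 4.2 Gadgets and sunflowers

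Fix $h$. In the binary case, for $I\subseteq[N]$, let $0_I$ be the point whose zeros are exactly $I$. Let $H_I=\{z:z_i=*\text{ for some }i\in I\}$, which we call a *clause*. An up-set lies in $H_I$ if and only if it omits $0_I$.

A *gadget* of *multiplicity* $m$ is a pair of binary local matroids $(r_1,x)$ and $(r_2,y)$ over one set. This set is partitioned into parts $D_I$ of size $m$, one for each $h$-element set $I\subseteq[N]$. We require:

- **(G1)** For $e\in D_I$, both labels are $0$ on $I$. At each coordinate outside $I$, at least one label is $*$.
- **(G2)** $r_1(D_I\mid H_I)=r_2(D_I\mid H_I)=m$.

Statements about the order or capacity of a gadget apply to both local matroids. A gadget is *$\kappa$-thin* if each of the two has a capacity $\nu$ with
$$\nu(H_{P_1}\cap\dots\cap H_{P_\kappa})\le m\kappa^2$$
for all disjoint nonempty sets $P_1,\dots,P_\kappa$ of size at most $h$.

▶ **Lemma 11.** *Let $\kappa\ge3h^2h!$ and $\Lambda=2\kappa^{h+1}$. Suppose there is a $\kappa$-thin gadget of multiplicity $m$ and order $\kappa^{h+1}$. Then there is a gadget of multiplicity $m$, order $\kappa$ and capacity $4m\Lambda^h\mu_{1-1/\Lambda}$.*

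**Proof.** Let $t_0=\kappa^{h+1}$. Put $f_j=2m\Lambda^{h-j}$ for $0\le j\le h$, and $f_j=0$ for $j>h$. By Möbius inversion there is a signed measure $F$ with $F(\{z:z_I=0\})=f_{|I|}$ for every $I\subseteq[N]$. On a set of coordinates $J$, a pattern with exactly $j$ zeros has mass
$$\sum_{l\ge0}(-1)^l\binom{|J|-j}{l}f_{j+l}.$$
This vanishes for $j>h$. If $j\le h$ and $|J|\le t_0$, each term is at most half the previous one in absolute value, so the mass lies in $[f_j/2,f_j]$. Thus on sets of width at most $t_0$, the measure $F$ is integral and satisfies $0\le F\le2f_0\,\mu_{1-1/\Lambda}$.

We apply Lemma 9 with $t=\kappa$ to each local matroid. Let $B$ be a minimizer in (2), and let $\mathcal C$ be the family of minimal sets $I$ with $|I|\le h$ and $B\subseteq H_I$. These sets lie in $V(B)$. Replacing $B$ by $\bigcap_{I\in\mathcal C}H_I$ adds no point with at most $h$ zeros. It therefore preserves $F(B)$, and it does not increase $r(X\mid B)$. So we may assume $B=\bigcap_{I\in\mathcal C}H_I$.

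Suppose $\mathcal C$ contains a sunflower with kernel $I_0$ and petals $P_0,\dots,P_\kappa$. The petals are nonempty because $\mathcal C$ is an antichain. Some petal avoids $V(A)$, and hence $A\subseteq H_{I_0}$. Thus $B'=B\cap H_{I_0}$ is a candidate in (2).

Minimality of the members of $\mathcal C$ gives $0_{I_0}\in B\setminus B'$. Therefore $F(B\setminus B')\ge f_{h-1}/2=m\Lambda$. On the other hand, $B\setminus B'\subseteq\bigcap_lH_{P_l}$, so thinness gives
$$r(X\mid B')-r(X\mid B)\le m\kappa^2<m\Lambda.$$
This contradicts the optimality of $B$.

By the sunflower lemma [10], $\mathcal C$ has at most $j!\,\kappa^j$ members of each size $j$. So $B$ has width at most $g=h^2h!\,\kappa^h$, and $\kappa+2g\le t_0$.

It remains to check (G2). For $X=D_I$ and $A=H_I$, the candidate $B=H_I$ has value $m$. Every larger candidate contains $0_I$, and has value at least $f_h/2=m$. ◀

### 4.3 Mixing

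Fix a gadget of order $t_0$, multiplicity $m$ and capacity $Rm\mu_{1-\theta}$, and fix a target poset $\Omega$. A *type* is a pair $(\sigma,\tau)$ of order-preserving maps $\{0,*\}\to\Omega$. Let $\gamma$ be a fixed distribution on types, let $\xi\in(0,1/2]$ be a constant, and let $w\ge h$.

Take $Q$ copies of the gadget, and give each copy a type at every coordinate. We require that every pattern $\pi$ of types, on every set of at most $w$ coordinates, occurs in
$$(1\pm\xi)\,\gamma(\pi)\,Q\tag{3}$$
copies, where $\gamma(\pi)$ is its product probability. By Chernoff and union bounds, independent random choices achieve this whenever $Q\ge2^{O(w)}\log N$.

Let $\sigma_c:\{0,*\}^N\to\Omega^N$ apply the first maps of copy $c$ coordinatewise. Label the element $e$ of copy $c$ by $\sigma_c(x(e))$, and put
$$r^\oplus(X\mid A)=\sum_{c=1}^Qr_1\big(X_c\mid\sigma_c^{-1}(A)\big),$$
where $X_c$ is the part of $X$ in copy $c$. Define the second side in the same way from $r_2$, $y$ and $\tau_c$. We call the result the *mixture*, and state its properties for the first side.

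Preimages preserve up-sets, unions and intersections, and introduce no new coordinates. So $r^\oplus$ is a local matroid of order $t_0$, with capacity $\nu(Z)=Rm\sum_c\mu_{1-\theta}(\sigma_c^{-1}(Z))$. By (3),
$$\nu(Z)\le2QRm\,\bar\mu(Z)\quad\text{for }Z\text{ of width at most }w.\tag{4}$$
Here $\bar\mu$ is the product measure obtained by applying independent random types to a sample from $\mu_{1-\theta}$.

For an element of $D_I$ in copy $c$, call $\sigma_c(0_I)$ its *ceiling*. Suppose each $X_c$ lies in a single part $D_I$ with $I\subseteq J$, and that $|J\cup V(B)|\le t_0$. Then
$$r^\oplus(X\mid B)\ge|X|-\#\{e\in X:\text{the ceiling of }e\text{ is in }B\}.\tag{5}$$
Indeed, if $\sigma_c(0_I)\notin B$ then $\sigma_c^{-1}(B)\subseteq H_I$. By (G2), copy $c$ then contributes $|X_c|$.

▶ **Lemma 12.** *In the setting above, let $w\le\min\{t_0,1/(2\theta)\}$ and $Q\ge2^{O(w)}\log N$. There is a gadget of order $t_0$ and multiplicity $m'=\lceil3^{-h}mQ/2\rceil$ in which each local matroid $r$ satisfies:*

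**(a)** *It has a capacity that is at most $O(Rm')\,\mu_{2/3}$ on sets of width at most $w$.*

**(b)** *If $|I\cup V(B)|\le w$, then $r(D_I\mid B)\ge m'(1-3\mu_{2/3}(B^0))$, where $B^0$ is the section of $B$ at $z_I=0$.*

**Proof.** Use a binary target and $\xi=1/2$. Use three equally likely types: the constant pair $(0,*)$, the constant pair $(*,0)$, and the pair of identity maps. Form the new $D_I$ from $m'$ elements of the old $D_I$, taken from copies that have the identity type throughout $I$. Delete all other elements. Property (G1) is preserved.

We have $\bar\mu=\mu_{(2-\theta)/3}$. On $w$ coordinates this is at most $(1+\theta)^w\mu_{2/3}\le2\mu_{2/3}$, so (4) gives (a).

The ceilings in $D_I$ are $0$ on $I$. Elsewhere, a random type gives the ceiling $*$ with probability $2/3$. By (3), at most $\frac32\,3^{-h}mQ\,\mu_{2/3}(B^0)$ of these ceilings lie in $B$. Now (5) gives (b). Taking $B=H_I$ in (b) gives (G2). ◀

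### 4.4 Completing the construction

We first bring the total capacity down to a constant multiple of the multiplicity. This constant must not depend on the order.

▶ **Lemma 13.** *There are constants $R_h\ge1$, $\theta_h\in(0,1)$ and $c'_h$, depending only on $h$, with the following property. For every fixed $t\ge h$ and all sufficiently large $N$, there is a gadget of order $t$, multiplicity $m$ and capacity $R_hm\,\mu_{1-\theta_h}$, where $\log N\le m\le\log^{c'_h}N$.*

**Proof.** We compress three times.

*First compression.* Take one element for each $I$, with both labels $0$ on $I$. At every other coordinate, independently choose its pair of labels to be $(0,*)$ or $(*,0)$. Let $r_1(X\mid A)=|\{e\in X:x(e)\notin A\}|$, and define $r_2$ likewise. This is a gadget of order $N$ and multiplicity $1$. The counting measures of the labels are capacities.

Let $\kappa_1=\lceil2^h(h+1)\ln N\rceil$. For fixed disjoint sets $P_1,\dots,P_{\kappa_1}$ of size at most $h$, the expected number of labels on one side that lie in $\bigcap_lH_{P_l}$ is at most $N^h(1-2^{-h})^{\kappa_1}\le1/N$. By independence, this number reaches $\kappa_1^2$ with probability at most $N^{-\kappa_1^2}$. There are at most $N^{h\kappa_1}$ choices of the sets, so some outcome is $\kappa_1$-thin.

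Lemma 11 gives a gadget of order $\kappa_1$, multiplicity $1$ and capacity $R\mu_{1-\theta}$, with $R=\operatorname{polylog}(N)$ and $\theta\le1/(2\kappa_1)$.

*Second compression.* Let $\kappa_2=\Theta(\log\log N)$, with a sufficiently large constant depending on $h$. Apply Lemma 12 with $w=h\kappa_2$ and $Q=\operatorname{polylog}(N)$. An intersection of $\kappa_2$ disjoint clauses of size at most $h$ now has capacity
$$O(Rm')(1-3^{-h})^{\kappa_2}\le m'.$$
So the result is $\kappa_2$-thin, and its order is $\kappa_1\ge\kappa_2^{h+1}$.

Lemma 11 gives a gadget of order $\kappa_2$, multiplicity $m'=\operatorname{polylog}(N)$ and capacity $R'm'\mu_{1-\theta'}$. Here $R'=O(\kappa_2^{2h^2})$ and $\theta'\le1/(2\kappa_2)$.

*Third compression.* By Lemma 10(c), choose rational $s$ and $q$, depending only on $h$, with $\chi\le1/(4h^2)$. Put $\theta_h=1-q$ and $\delta=\rho^t/2$. Apply Lemma 12 with $w=\kappa_2$, and let $m$ be the new multiplicity. The result has order $\kappa_2$ and capacity $O(R'm)\mu_{2/3}$.

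The measure $F=K(\mu_q-\delta\mu_s)$ is integral on sets of width at most $\kappa_2$ whenever $K$ is divisible by a certain integer of size $O_t(1)\cdot2^{O(\kappa_2)}$. Take $Q=2^{O(\kappa_2)}\log N$ large enough that $m$ exceeds both this integer and $\log N$. We can then choose such a $K$ in $[6m\theta_h^{-h},\,7m\theta_h^{-h}]$.

By Lemma 10(b), minimizers in (2) have $O_t(\sqrt{\kappa_2})$ additional coordinates. Together with Lemma 10(a), this lets us apply Lemma 9 with $t_0=\kappa_2$ for large $N$. We obtain order $t$ and capacity $K\mu_q$.

For (G2), let $B\supseteq H_I$ be a candidate. Lemma 10(a) gives
$$F(B\setminus H_I)\ge\tfrac12K\theta_h^h\,\mu_q(B^0)\ge3m\,\mu_{2/3}(B^0).$$
By Lemma 12(b), its value in (2) is at least $m$. So the lemma holds with $R_h=7\theta_h^{-h}$. All polylogarithmic exponents above depend only on $h$. ◀

**Proof of Lemma 4.** We mix once more, now with target $\Omega=\Sigma\cup\{*\}$. Let $C=|\Sigma|$, and fix a rational $\beta>0$ with $3d\beta\le\eta/8$. There are two kinds of types:

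- For $a\in\Sigma$, the type $\mathrm{const}(a)$ has both maps equal to the constant $a$. Its probability is $(1-\beta)/C$.
- For $a,b\in\Sigma$, the type $\mathrm{open}(a,b)$ has $\sigma(0)=a$, $\tau(0)=b$ and $\sigma(*)=\tau(*)=*$. Its probability is $\beta/C^2$.

*Parameters.* For the gadget of Lemma 13, both sides have $\bar\mu=\mu_p$ with $p=\beta(1-\theta_h)$. Let $s=2\beta$, $q=3\beta$ and $\xi=\eta/4$, and fix a rational $\delta>0$ with $\delta\rho^{-d}\le\eta/8$. Every pattern on at most $d$ coordinates has probability at least $\gamma_0=(\beta/C^2)^d$.

Let $R=4R_h/\gamma_0$, let $g$ be the bound of Lemma 10(b) for this $R$, and let $t_0=d+2g$. All of these are constants. Now take the gadget of Lemma 13 with order $t_0$. Form its mixture with $w=t_0$ and $Q=\Theta(\log N)$.

Choose $K\in[\gamma_0mQ/2,\,\gamma_0mQ]$ so that $F=K(\mu_q-\delta\mu_s)$ is integral on sets of width at most $t_0$. By (4), the mixture has capacity $RK\mu_p$. Lemmas 9 and 10 give two local matroids of order $d$ and capacity $K\mu_q$. Their values at $A=\emptyset$ define $\mathcal M_1$ and $\mathcal M_2$. By (1), both have rank at most $K\le\log^{c'_h+2}N$.

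*Part (a).* Let $D_I$ be the union of the $Q$ copies of the gadget's part $D_I$. It has size $mQ=O(K)$. By (G1), both labels of its elements lie in $\Sigma$ on $I$. At every other coordinate, the labels are equal or one of them is $*$. So we can lower them to labels in $\Sigma^N$ that agree outside $I$.

*Part (b).* Let $A$ be the up-set of points whose restriction to $J$ lies above a member of $W$. Then $\mu_q(A)\le\operatorname{dens}(W)+dq$, and (1) applies.

*Part (c).* For an edge $f=(u,v)$ of $G$, let $\pi_f$ be the pattern with type $\mathrm{open}(u_j,v_j)$ for $j\in I(f)$ and type $\mathrm{const}(u_j)$ for $j\in J\setminus I(f)$. Different edges have different patterns. From each copy with pattern $\pi_f$, put
$$m_f=\left\lfloor\frac{(1-\eta/2)\,K\,C^{-|J|}}{Q\,\gamma(\pi_f)}\right\rfloor\le m$$
elements of $D_{I(f)}$ into $X$. Their labels on $J$ are $(u,v)$. Since $m_f\to\infty$, property (3) shows that each edge contributes at least $(1-\eta)KC^{-|J|}$ elements. This gives the required size.

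Let $A$ be the up-set generated by the unmatched left vertices. Let $B$ be a minimizer in (2) for $(X,A)$ on the first side, so that $|J\cup V(B)|\le d+g$. Write $B_u$ for the section of $B$ at $u\in\Sigma^J$.

The elements chosen for $(u,v)$ have ceiling $u$ on $J$. Outside $J$, a random type gives a ceiling with law $\mu_\beta$. By (3), the number of elements of $X$ with ceiling in $B$ is at most
$$(1-\eta/4)\,K\,C^{-|J|}\sum_{u\text{ matched}}\mu_\beta(B_u).$$
No point of $A$ restricts to a matched $u$. So Lemma 10(a) gives
$$F(B\setminus A)\ge(1-\eta/8)(1-q)^d\,K\,C^{-|J|}\sum_{u\text{ matched}}\mu_q(B_u).$$
The second quantity is at least the first. By (5), the value of (2) is at least $|X|$. By (1), $X$ is independent in $\mathcal M_1/S$. The second side is symmetric. ◀

## 5 Entropy analysis

It remains to prove Lemma 10. We write $D(\cdot\|\cdot)$ for relative entropy.

### 5.1 Interpolating a monotone coupling

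The next lemma is a strict convexity statement for an entropic interpolation, or Schrödinger bridge. See [9] for analogous results about diffusions.

▶ **Lemma 14.** *Fix $\Sigma$ and $0<p<s<q<1$. There is $\alpha<1$ with the following property in every dimension. If $x\le y$ are random points, then there are random points $x'\le z\le y'$, with $x'$ distributed as $x$ and $y'$ as $y$, such that*
$$D(z\|\mu_s)\le\alpha\max\{D(x\|\mu_p),\,D(y\|\mu_q)\}.$$
*In the binary case with $p=2/3$, rational $s$ and $q$ can be chosen to make $\alpha$ arbitrarily small.*

**Proof.** Define a reference law on triples $(x,z,y)$, independently in each coordinate, as follows. Choose a uniform $a\in\Sigma$. Output $(*,*,*)$, $(a,*,*)$, $(a,a,*)$ or $(a,a,a)$ with probabilities $p$, $s-p$, $q-s$ and $1-q$ respectively.

The marginals are $\mu_p,\mu_s,\mu_q$, and the support consists of all triples with $x\le z\le y$. Under this law, $x$ and $y$ are independent given $z$. Given $x$ and $y$, each $z_i$ equals $y_i$ with probability $\lambda=(s-p)/(q-p)$, and equals $x_i$ otherwise.

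Among all laws of triples with the prescribed marginals for $x$ and $y$, choose one that minimizes the relative entropy $D$ to the reference. The minimum is finite because a monotone coupling exists. So the minimizer is supported on triples with $x\le z\le y$.

The minimizer has the reference conditional law of $z$ given $(x,y)$, and it makes $x$ and $y$ independent given $z$. Indeed, if either property failed, enforcing it would lower $D$ and keep the prescribed marginals.

Write $D(x)$, $D(y\mid x)$ and so on for the marginal and conditional relative entropies to the reference. The chain rule and the two properties give
$$D=D(x)+D(y\mid x)=D(y)+D(x\mid y)=D(z)+D(x\mid z)+D(y\mid z),$$
$$D(y\mid x)=D(z\mid x)+D(y\mid z),\qquad D(x\mid y)=D(z\mid y)+D(x\mid z).$$

We claim that there are positive constants with $a_1+a_2<1$ and $a_3<1$ such that
$$D(z\mid x)\le a_1D(y\mid x),\qquad D(z\mid y)\le a_2D(x\mid y),\qquad D(z)\le a_3D.\tag{6}$$
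Assume this for now, and put $a_0=1-a_1-a_2$ and $M=\max\{D(x),D(y)\}$. Both $D(y\mid x)$ and $D(x\mid y)$ are at least $D-M$. Hence
$$D(z)\le D-(1-a_1)D(y\mid x)-(1-a_2)D(x\mid y)\le(1+a_0)M-a_0D.$$
Substituting $D\ge D(z)/a_3$ proves the inequality of the lemma with
$$\alpha=\frac{a_3(1+a_0)}{a_3+a_0}<1.$$

*Proof of (6).* Each inequality says that a product channel contracts relative entropy to a product measure. Such inequalities tensorize [1]. To see this, let $U$ be the input and $U'$ the output, and suppose each coordinate contracts by a factor $a$. Convexity and the chain rule give
$$D(U')\le\sum_iD(U'_i\mid U_{<i})\le a\sum_iD(U_i\mid U_{<i})=aD(U).$$
So it suffices to consider one coordinate.

Given $y_i$, the channel outputs a fixed symbol with probability $\lambda$. Joint convexity gives $a_2=1-\lambda$.

Given $x_i=*$ there is nothing to prove. Given $x_i\in\Sigma$, if $y_i=*$ with probability $v$, then $z_i=*$ with probability $\lambda v$. The input and output divergences both vanish to first order at the reference value of $v$, which lies in $(0,1)$. The ratio of their second derivatives is
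$$\frac{\lambda(1-v)}{1-\lambda v}<\lambda\quad\text{for }0<v<1.$$
So the ratio of output to input divergence extends to a continuous function on $[0,1]$ that is everywhere less than $\lambda$. This gives $a_1<\lambda$.

For the channel $(x_i,y_i)\mapsto z_i$, equality in data processing forces the input likelihood ratio to be a function of the output. This holds for both relative entropy and $\chi^2$-divergence. The inputs $(a,a)$ and $(a,*)$ share an output, as do $(a,*)$ and $(*,*)$. Equality therefore forces a constant likelihood ratio. Near the reference, the ratio of relative entropies approaches the ratio of $\chi^2$-divergences. Compactness now gives $a_3<1$.

*Making $\alpha$ small.* Consider the binary case with $p=2/3$. Put $\sigma=1-s$ and $\theta=1-q$, with $\sigma\le1/6$. Then $a_2=1-\lambda\le3\sigma$.

Let $\psi(\Delta,\pi)=|\Delta|\ln(1+|\Delta|/\pi)$. If reference probabilities $\pi_j$ are changed by amounts $\Delta_j$, the relative entropy is within a factor $2$ of $\sum_j\psi(\Delta_j,\pi_j)$. This follows by comparing $(1+v)\ln(1+v)-v$ with $|v|\ln(1+|v|)$ for $v\ge-1$. Define
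$$\zeta=\sup_{0<\Delta\le1}\frac{\ln(1+\Delta/\sigma)}{\ln(1+\Delta/\theta)}.$$

For $a_3$, change the probabilities of the inputs $(0,0)$ and $(0,*)$ by $\Delta_1$ and $\Delta_2$. The input divergence is $\Omega(\psi(\Delta_1,\theta)+\Delta_2^2)$. The probability that $z_i=0$ moves from $\sigma$ by $\Delta_1+(1-\lambda)\Delta_2$. So the output divergence is $O(\psi(\Delta_1,\sigma)+\sigma\Delta_2^2)$, and we may take $a_3=O(\zeta+\sigma)$.

For $a_1$, the reference probabilities of $0$ are $3\theta$ at the input and $3\sigma$ at the output. The same estimate gives $a_1=O(\zeta)$.

Splitting the supremum at $\Delta=\sqrt\theta$ gives
$$\zeta\le\max\left\{\frac{2\sqrt\theta}{\sigma},\ \frac{\ln(1+1/\sigma)}{\ln(1+1/\sqrt\theta)}\right\}.$$
Choose $\sigma$ small and then $\theta$ much smaller. All of $a_1,a_2,a_3$ become arbitrarily small, and then $\alpha\le3a_3$. ◀

### 5.2 Minimizers are juntas: proof of Lemma 10

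*Part (a).* Condition on the coordinates $V(A)$. Each pattern $v$ on these coordinates has $\mu_s(v)\le\rho^{-t}\mu_q(v)$. The section $B_v$ is an up-set, so $\mu_s(B_v)\le\mu_q(B_v)$. Summing over the patterns outside $A$ gives $\mu_s(B\setminus A)\le\rho^{-t}\mu_q(B\setminus A)$.

*Parts (b) and (c).* Let $B$ be a minimizer in (2), and work in $\Omega^{V(B)}$. Fix $i\in V(B)\setminus V(A)$. For $c\in\Omega$, let $B_c$ be the section of $B$ at $z_i=c$. Every section lies in $B_*$. Since $B$ depends on $i$, there is $a\in\Sigma$ for which $P=B_*\setminus B_a$ is nonempty. Put
$$Z=B\setminus(B_a\times\Omega)=B\cap(P\times\Omega).$$
We show that $\mu_q(Z)$ is large by comparing $B$ with larger and smaller candidates.

**Enlarging $B$.** For $c\in\Omega$, the set $B\cup((P\cap B_c)\times\{a\})$ is an up-set, and hence a candidate. Enlarging $B$ does not increase $r(X\mid B)$, so the added region has nonnegative $F$-measure. That is,
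$$\delta\mu_s(P\cap B_c)\le\rho\,\mu_q(P\cap B_c).$$
Average this over $c\sim\mu_s$. The right side is largest at $c=*$, so its average only increases under $c\sim\mu_q$. We obtain
$$\delta\mu_s(Z)\le\rho\,\mu_q(Z).\tag{7}$$

**Shrinking $B$.** For any down-set $L$, the set
$$B\setminus(Z\cap L)=(B\setminus L)\cup\big(B\cap(B_a\times\Omega)\big)$$
is an up-set. It contains $A$, because $A$ does not depend on $i$. Optimality of $B$ and (L3) give $F(Z\cap L)\le RK\mu_p(Z\cap L)$. That is,
$$\mu_q(Z\cap L)\le\delta\mu_s(Z\cap L)+R\mu_p(Z\cap L).\tag{8}$$

**Transport.** Give each point of $Z$ a demand $\mu_q$ and two supplies, $\delta\mu_s$ and $R\mu_p$. Allow supply at $x$ to serve demand at $y$ when $x\le y$. By (8), Hall's condition holds, so all demand can be met. By (7), the amount $\omega$ served by the second supply satisfies
$$0<(1-\rho)\mu_q(Z)\le\omega\le\mu_q(Z).$$

Normalizing this part of the transport gives random points $x\le y$ in $Z$. Their laws are pointwise at most $(R/\omega)\mu_p$ and $(1/\omega)\mu_q$. So both relative entropies are at most $\ln(R/\omega)$.

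Apply Lemma 14. Since $Z$ is a difference of up-sets, it contains every point between two of its points. The interpolating point $z$ therefore lies in $Z$, and
$$\ln\frac1{\mu_s(Z)}\le D(z\|\mu_s)\le\alpha\ln\frac R\omega.$$
Combining this with (7) gives
$$\left(\frac\omega R\right)^\alpha\le\mu_s(Z)\le\frac{\omega}{\delta(1-\rho)}.$$
As $\alpha<1$, it follows that $\mu_q(P)\ge\omega=\Omega(R^{-\alpha/(1-\alpha)})$.

**Counting coordinates.** Under $\mu_q$, the covariance between the indicator of $B$ and the indicator of $z_i=*$ is at least $q(1-q)\mu_q(P)/|\Sigma|$. The indicators for different $i$ are independent. By Bessel's inequality, the squares of these covariances sum to at most $1$. Hence
$$|V(B)\setminus V(A)|=O\big(R^{2\alpha/(1-\alpha)}\big).$$
This proves (b) with $\chi=2\alpha/(1-\alpha)$. Part (c) follows from the last assertion of Lemma 14. ◀
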